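# Sharp Pulse-Length Exponents for Multi-qubit Tomography from a Few Rectangular Pulses on a Shared Drive Line

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ qubits share one drive line, tomography must tell them apart by their Rabi frequencies, and the pulse length becomes a limiting resource. Yanay and Tahan estimated that their Fourier-style protocol needs length $6^N$ for engineered frequencies, and more for random ones. Here, we find the exact exponential rate for pulses made of a fixed number $k$ of rectangular segments. We assume non-interacting, decoherence-free qubits with known couplings and bounded Rabi frequencies. For independent random couplings with at least inverse-polynomial spread, varying the amplitude slightly between shots recovers the variance of individual control at length $\tau^N$, for every $\tau>3^{1/(2k)}$. For $\tau<3^{1/(2k)}$, every choice of couplings, adaptive strategy and estimator needs doubly exponentially many measurements. One rectangular pulse therefore has base $\sqrt3$. If the amplitude is held fixed and the random couplings concentrate at the optimal working point, unbiased tomography retains the variance $5^{N+o(N)}/N_{\rm tot}$ exactly when $\tau\ge 1+\sqrt{12/5}+\sqrt{6/5}\approx3.645$.

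## I. Introduction

Randomized measurements are a standard way to characterize quantum simulators [1,2], and their cost is well understood when each qubit can be rotated separately. Yanay and Tahan [3] showed that rotations about one fixed axis give full tomography with total variance $5^N/N_{\rm tot}$ from $N_{\rm tot}$ shots. The resulting trace-distance guarantee is nearly optimal among single-qubit measurements [4].

Reference [3] also considers qubits that are read out individually but driven together. A single pulse of random length $t\le T$ must then resolve exponentially many combinations of Rabi frequencies. The estimate given there is that $T$ must exceed $2^N$ divided by the smallest such combination. This is $6^N$ for a geometric ladder of frequencies, and about $9.2^N$ with their numerical fit for random frequencies. An exactly commensurate ladder could be sampled over one period, of order $3^N$, but its couplings would have to be set with exponential precision.

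Later work identified the observables visible under identical global rotations [5] and developed tomography from random pulses or quench dynamics [6–8]. In particular, Ref. [8] removes the bias of a finite time window by modifying the inverse map. Composite pulses can also turn unequal couplings into individual control, using more segments as the system grows [9–11]. To our knowledge, the duration needed with a bounded number of segments has not been determined.

Here, we determine its exponential rate, as summarized in Table I. The improvement comes from the drive amplitude. A pulse of length $T$ resolves roughly $T$ amplitudes as well as $T$ lengths, so $k$ segments offer roughly $T^{2k}$ settings. These settings are highly structured, since only $N$ couplings generate all of them. We prove that they suffice nonetheless once their number grows at a faster exponential rate than $3^N$.

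| Pulse | Couplings | Base of $T$ | Source |
|---|---|---|---|
| Fixed amplitude | Ladder | $6$ (estimate) | Ref. [3] |
| Fixed amplitude | Random | $\approx9.2$ (estimate) | Ref. [3] |
| Fixed amplitude | Random, narrow | $3.6446\ldots$ (sharp for unbiased estimation) | Theorem 3 |
| One segment, variable amplitude | Random | $\sqrt3$ (sharp) | Theorems 1, 2 |
| $k$ segments, $k$ fixed | Random | $3^{1/(2k)}$ (sharp) | Theorems 1, 2 |

*Table I. Growth of the pulse length for full tomography. The lower bounds in the last two rows hold for all couplings.*

In Sec. II we define the model and express the variance through a Gram matrix. In Sec. III we analyze the variable-amplitude protocol, and in Sec. IV we prove the matching lower bound, along with a bound for purity. Section V treats fixed amplitude. Four lemmas are proved in the appendices.

## II. Characterization via a Shared Drive

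In the frame of the drive, qubit $q$ evolves under
$$
\hat H_q=\tfrac12\left[\chi_q g\,(\hat\sigma^{\rm x}_q\cos\phi+\hat\sigma^{\rm y}_q\sin\phi)-\nu\,\hat\sigma^{\rm z}_q\right].
\tag{1}
$$
The couplings $\chi_q$ are known, and the amplitude $g$, detuning $\nu$ and phase $\phi$ are common to all qubits. A *$k$-segment pulse* holds $(g,\nu,\phi)$ constant on each of $k$ consecutive intervals, of total length at most $T$. All Rabi frequencies $(\chi_q^2g^2+\nu^2)^{1/2}$ are at most $\lambda_0$. After the pulse, every qubit is measured along Z.

A pulse $u$ thus measures qubit $q$ along a unit vector $\mathbf n_q(u)$, with result $s_q=\pm1$. For a set $S$ of qubits, write $\mathbf n_S=\bigotimes_{q\in S}\mathbf n_q$ and $s_S=\prod_{q\in S}s_q$. Let $\hat{\boldsymbol\sigma}_S$ be the vector of the $3^{|S|}$ Pauli strings with support exactly $S$, and let $\mathbf c_S$ be its expectation value. Then
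$$
P(\vec s\,|u)=2^{-N}\sum_S s_S\;\mathbf c_S\cdot\mathbf n_S(u).
\tag{2}
$$

### A. Statistical variance

We draw a new pulse for each shot and use the standard dual-frame estimator [12,13],
$$
\hat R=2^{-N}\sum_S s_S\,(F_S^{-1}\mathbf n_S)\cdot\hat{\boldsymbol\sigma}_S,
\qquad F_S=\mathbb E_u\,\mathbf n_S\mathbf n_S^{\mathsf T}.
$$
It is unbiased by Eq. (2), and $\operatorname{Tr}\hat R^2$ does not depend on $\vec s$. For every state, of purity $\mu$, the mean of $N_{\rm tot}$ shots therefore has mean squared Frobenius error
$$
\Delta_{\rm tom}^2=\frac{V-\mu}{N_{\rm tot}},
\qquad V=2^{-N}\sum_S\operatorname{Tr}F_S^{-1}.
\tag{3}
$$
We set $V=\infty$ if some $F_S$ is singular.

At the maximally mixed state, the Fisher information per shot is $\bigoplus_{S\ne\emptyset}F_S$. By the Cramér–Rao bound, no unbiased estimator improves on Eq. (3) there. The same holds for deterministic or adaptive schedules, with $F_S$ computed from the average distribution of the pulses used on that state. Since $\operatorname{Tr}F_S=1$, we always have $\operatorname{Tr}F_S^{-1}\ge9^{|S|}$, and so $V\ge5^N$.

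### B. Fourier form

Outside Sec. IV we fix $\nu=1$, $\phi=0$ and a nominal amplitude $g_0$. We write $y_q=\chi_q^2g_0^2$ and $\lambda_q=\sqrt{1+y_q}$. A rotation by $\theta_q$ about the nominal axis gives
$$
\mathbf n_q=\sum_{x=-1}^{1}e^{ix\theta_q}\mathbf v_{q,x},\qquad
|\mathbf v_{q,0}|^2=\frac1{1+y_q},\quad |\mathbf v_{q,\pm1}|^2=\frac{y_q}{2(1+y_q)},
\tag{4}
$$
where the three vectors $\mathbf v_{q,x}$ are orthogonal. With $\mathbf v_x=\bigotimes_{q\in S}\mathbf v_{q,x_q}$ for $x\in\{-1,0,1\}^S$, we obtain
$$
F_S=\sum_{x,x'}(G_S)_{xx'}\,\mathbf v_x\mathbf v_{x'}^\dagger,
\qquad (G_S)_{xx'}=\mathbb E_u\,e^{i(x-x')\cdot\theta}.
\tag{5}
$$
We extend $x$ by zero outside $S$. Each $G_S$ is then a principal submatrix of the full Gram matrix $G$, of size $3^N$.

Individual control allows independent uniform angles, for which $G=I$. Equation (3) then reproduces the result of Ref. [3],
$$
V_{\rm ind}=\prod_q\left[5+\frac{(y_q-2)^2}{2y_q}\right].
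\tag{6}
$$

By *random couplings* we mean that the $y_q$ are independent and uniform on $[2-\eta,2+\eta]$, where $\eta\le1$ and $1/\eta$ is at most polynomial in $N$. They are drawn once for the whole experiment. If $\eta=o(N^{-1/2})$, then $V_{\rm ind}=(1+o(1))5^N$.

Below, $\lesssim$ hides factors polynomial in $N$, and constants $c,C$ may depend on any fixed parameter. "With high probability" means with probability tending to one over the couplings.

## III. Tomography with Variable Amplitude

We give segment $\ell=1,\dots,k$ length $t_\ell$ and amplitude $g_0\sqrt{p_\ell}$. These parameters are drawn independently and uniformly from
$$
t_\ell\in\left[\frac T{2k},\frac Tk\right],\qquad
p_\ell\in\left[1+\frac{2\ell}{N^2},\,1+\frac{2\ell+1}{N^2}\right].
\tag{7}
$$
This distribution does not depend on the realized couplings.

**Theorem 1.** *Fix $k\ge1$ and $\tau>3^{1/(2k)}$, and let $T=\tau^N$. With probability $1-e^{-\Omega(N)}$ over random couplings, the pulses of Eq. (7) give*
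$$
V=\left(1+O(1/N)\right)V_{\rm ind}.
$$

The segment angles of qubit $q$ add up to $\theta_u(y_q)$, where
$$
\theta_u(y)=\sum_{\ell=1}^k t_\ell\sqrt{1+p_\ell y}.
$$
We first show that the Gram matrix $G$ of these total angles is exponentially close to $I$. We then account for the small differences between the rotation axes.

### A. Relations between pulses

We will bound a moment of $G-I$ of fixed even order $j$. Put $n=jk$ and $B=T^\epsilon$, with $0<\epsilon\le1/2$ fixed, and define the seminorm
$$
\|\Phi\|=\max_{1\le m\le n}|\Phi^{(m)}(2)|.
$$
For independent pulses $u_1,\dots,u_j$ and $\delta\in\{-2,\dots,2\}^j$, let $\Phi_\delta=\sum_i\delta_i\theta_{u_i}$. We call $\delta$ a *relation* if $\|\Phi_\delta\|\le B$. The *rank* is the dimension of the span of all relations. The following two lemmas are proved in Appendix A.

**Lemma 1.** *If $\delta$ is not a relation and $y$ is uniform on $[2-\eta,2+\eta]$, then*
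$$
|\mathbb E_y\, e^{i\Phi_\delta(y)}|\le\gamma\equiv C\eta^{-1}B^{-1/n}.
$$

**Lemma 2.** *For pulses drawn from Eq. (7):*

*(a) Uniformly over smooth functions $f$, $\Pr(\|\theta_u-f\|\le CB)\lesssim(B/T)^{2k}$. The probability of rank $r$ is $\lesssim(B/T)^{2kr}$.*

*(b) For each integer $a\ge1$ there is an $m_a$, independent of $j$, such that the probability of a relation with at least $m_a$ nonzero entries is $\lesssim T^{-a}$.*

### B. The Gram matrix

We choose the constants in the following order.

1. Since $\tau^{2k}>3$, choose $\epsilon$ so that $(B/T)^{2k}=3^{-(1+\zeta)N}$ with $\zeta>0$.
2. Let $r_0=\lceil2/\zeta\rceil$, and choose $a$ with $\tau^a\ge3^{r_0+1}$.
3. Choose an even $j\ge r_0m_a$.
4. Since $\gamma$ is exponentially small, choose a constant $L$ with $\gamma^L\le3^{-(j+1)N}$ for large $N$.

Write $G-I=H_0+H$. The matrix $H$ keeps the entries for which $x$ and $x'$ differ on at least $L$ qubits, and $H_0$ keeps the rest.

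An entry of $G$ depends only on $d=x-x'$, and we denote it by $G(d)$. Then $\|H_0\|_{\rm op}\le\sum_d|G(d)|$, where the sum has polynomially many terms. Expanding $|G(d)|^2$ with two independent pulses, we find for $d\ne0$
$$
\mathbb E_y|G(d)|^2\le\gamma+\Pr\left(\|\theta_{u_1}-\theta_{u_2}\|\le B\right)=e^{-\Omega(N)}.
$$
Hence $\mathbb E_y\|H_0\|_{\rm op}=e^{-\Omega(N)}$.

For $H$, we expand the trace with $j$ independent pulses and use the independence of the $y_q$:
$$
\mathbb E_y\operatorname{Tr}H^j\le\mathbb E_{u_1,\dots,u_j}Z,
\qquad Z=\sum_{x^1,\dots,x^j}\prod_{q=1}^N\left|\mathbb E_y\, e^{i\Phi_{\delta_q}(y)}\right|.
\tag{8}
$$
Here $(\delta_q)_i=x^i_q-x^{i+1}_q$, with $x^{j+1}=x^1$. The sum runs over cycles whose consecutive members differ on at least $L$ qubits.

Suppose the pulses have rank $r$. The columns $(x_q^1,\dots,x_q^j)$ for which $\delta_q$ is a relation lie in a subspace of dimension at most $r+1$. A vector in such a subspace is determined by at most $r+1$ fixed coordinates, so there are at most $3^{r+1}$ of these columns. Every other column contributes a factor of at most $\gamma$. Thus
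$$
Z\le\left(3^{r+1}+3^j\gamma\right)^N\lesssim3^{(r+1)N}.
\tag{9}
$$
The following three cases cover all choices of pulses.

*Every relation vanishes at some common index $i$.* At least $L$ qubits have $(\delta_q)_i\ne0$, and none of these $\delta_q$ is a relation. Hence $Z\le3^{jN}\gamma^L\le3^{-N}$.

*The rank is $r\ge r_0$.* By Eq. (9) and Lemma 2(a), the contribution to $\mathbb EZ$ is $\lesssim3^{(1-\zeta r)N}\le3^{-N}$.

*The rank is below $r_0$, and every index occurs in some relation.* A basis chosen among the relations also covers all $j$ indices, so one of its members has at least $j/r_0\ge m_a$ nonzero entries. By Eq. (9) and Lemma 2(b), the contribution is $\lesssim3^{r_0N}T^{-a}\le3^{-N}$.

We conclude that $\mathbb E_y\operatorname{Tr}H^j\lesssim3^{-N}$. As $H$ is Hermitian and $j$ is even, Markov's inequality gives
$$
\|G-I\|_{\rm op}=e^{-\Omega(N)}
\tag{10}
$$
with probability $1-e^{-\Omega(N)}$. The same bound then holds for all $G_S$ at once.

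### C. The rotation axes

Let $\mathbf n_q^0$ be Eq. (4) evaluated at $\theta_u(y_q)$, and let $F_S^0$ be the corresponding matrix in Eq. (5). Define $f_q=\sum_x\mathbf v_{q,x}\mathbf v_{q,x}^\dagger$ and $f_S=\bigotimes_{q\in S}f_q$. Since $1\le y_q\le3$, we have $f_q\ge I/4$. By Eq. (10), $F_S^0$ lies between $(1\pm e^{-\Omega(N)})f_S$.

The axis of each segment is within $O(N^{-2})$ of the nominal one. Rotations by the same angle about two such axes are conjugate under a rotation of size $O(N^{-2})$, so they differ by $O(N^{-2})$ however large the angle is. The true measurement direction is therefore $\mathbf n_q=\mathbf n_q^0+\mathbf e_q$, with $|\mathbf e_q|\le C/N^2$.

Expand $\mathbf n_S=\sum_{A\subseteq S}\mathbf e_A\otimes\mathbf n^0_{S\setminus A}$. For any real vector $\mathbf c$, the Cauchy–Schwarz inequality on the factors in $A$ gives
$$
\mathbb E_u\left[\mathbf c\cdot(\mathbf e_A\otimes\mathbf n^0_{S\setminus A})\right]^2
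\le\left(\frac{C}{N^2}\right)^{2|A|}\mathbf c^{\mathsf T}(I_A\otimes F^0_{S\setminus A})\mathbf c
\le2\left(\frac{2C}{N^2}\right)^{2|A|}\mathbf c^{\mathsf T}f_S\mathbf c .
$$
Summing square roots over $A\neq\emptyset$ bounds the $L^2$ norm of $\mathbf c\cdot(\mathbf n_S-\mathbf n_S^0)$ by
$$
\sqrt2\left[(1+2C/N^2)^N-1\right]\sqrt{\mathbf c^{\mathsf T}f_S\mathbf c}=O(1/N)\sqrt{\mathbf c^{\mathsf T}f_S\mathbf c}.
$$
Hence $F_S$ lies between $(1\pm O(1/N))f_S$, uniformly in $S$. Substituting in Eq. (3) proves Theorem 1. ∎

The same data give an unbiased estimate of the purity, by averaging $\operatorname{Tr}\hat R\hat R'$ over distinct pairs of shots as in Ref. [3].

## IV. Limits on Shorter Pulses

We now allow arbitrary couplings, and let all four parameters of each segment be chosen adaptively. The argument counts the dimensions accessible to a band-limited signal, in the spirit of Landau's density theorem [14].

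**Theorem 2.** *Take any $N$, $k$ and couplings. Let $D\ge6N\lambda_0T$ be an integer, and put $M=(2N+1)^k(D+1)^{2k}$.*

*(a) If $M<3^N$, there are two states with orthogonal supports such that distinguishing them with probability $2/3$, using $k$-segment pulses of length at most $T$, requires*
$$
N_{\rm tot}\ge\tfrac13\,2^{D-N/2}.
$$

*(b) If $M\le10^{-4}(3/2)^N$, the same bound holds for two states whose purities differ by more than $0.4$.*

*Proof.* Let $\mathbf n=\bigotimes_{q=1}^N\mathbf n_q$. Drive phases and changes of rotating frame act as global Z rotations, which fix the readout direction $\mathbf z$. We may therefore write
$$
\mathbf n(u)=O_1e^{\Omega_1}O_2e^{\Omega_2}\cdots O_ke^{\Omega_k}\,\mathbf z^{\otimes N}.
$$
Each $O_\ell$ is a trigonometric polynomial of degree $N$ in one angle. Each $\Omega_\ell$ is linear in $(g_\ell t_\ell,\nu_\ell t_\ell)$ and has norm at most $N\lambda_0t_\ell$.

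Expand the exponentials. The terms of total order $m$ have norm at most $(N\lambda_0T)^m/m!$, which is at most $2^{-m}$ for $m>D$. The terms of order up to $D$ are real combinations of at most $M$ fixed vectors. Thus every $\mathbf n(u)$ lies within $2^{-D}$ of one subspace $\mathcal K$ of dimension at most $M$. We regard $\mathcal K$ as a space of operators by identifying $(\mathbb R^3)^{\otimes N}$ with the span of the weight-$N$ Pauli strings.

Suppose that $\hat\rho-\hat\rho'$ contains only weight-$N$ strings and is orthogonal to $\mathcal K$. Its vector of Pauli expectation values has norm at most $2^{(N+1)/2}$. By Eq. (2), every pulse gives outcome distributions within total variation distance $2^{N/2-D}$. Coupling the two experiments shot by shot bounds the distance between the full adaptive records by $N_{\rm tot}2^{N/2-D}$. Success requires this to be at least $1/3$.

For (a), take any nonzero weight-$N$ operator orthogonal to $\mathcal K$. It is traceless, so its normalized positive and negative parts are the required states.

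For (b), choose a Haar-random basis for each qubit. Let $|\psi_0\rangle$ and $|\psi_1\rangle$ be the products of the first and of the second basis vectors. The operator $\hat\Gamma=|\psi_0\rangle\langle\psi_1|+|\psi_1\rangle\langle\psi_0|$ contains only weight-$N$ strings.

Local rotations act irreducibly on these strings, so the projection $\hat E$ of $\hat\Gamma$ onto $\mathcal K$ has $\mathbb E\operatorname{Tr}\hat E^2\le2M/3^N$. For some choice of bases, therefore, $\|\hat E\|_1\le\sqrt{2M(2/3)^N}<0.015$. Let $\hat E_\pm$ be the positive and negative parts of $\hat E$, and set
$$
\hat\rho\propto(|\psi_0\rangle+|\psi_1\rangle)(\langle\psi_0|+\langle\psi_1|)+\hat E_-,
\qquad
\hat\rho'\propto|\psi_0\rangle\langle\psi_0|+|\psi_1\rangle\langle\psi_1|+\hat E_+ .
$$
The normalizations agree, so $\hat\rho-\hat\rho'\propto\hat\Gamma-\hat E$, which is orthogonal to $\mathcal K$. The two purities are above $0.99$ and below $0.51$. ∎

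For fixed $k$ and $\lambda_0$, suppose $T=\tau^N$ with $1<\tau<3^{1/(2k)}$. We may take $D=\lceil\tau_1^N\rceil$ for any $\tau_1$ strictly between $\tau$ and $3^{1/(2k)}$. Tomography to trace distance $1/3$ then needs doubly exponentially many shots, so the base in Theorem 1 is optimal.

Two further consequences follow. Polynomial duration and $e^{O(N)}$ shots together require $k=\Omega(N/\log N)$ segments. For one segment with fixed $(g,\nu,\phi)$, the proof applies with $M=D+1$, so no choice of couplings brings the base below $3$.

## V. Tomography with Fixed Amplitude

We return to the pulses of Ref. [3], for which $\theta_q=\lambda_qt$. Let $V_{\rm fix}(T)$ be the infimum of $V$ over all distributions of $t$ on $[0,T]$, including those tailored to the couplings. Define
$$
\tau_*=\frac{\sqrt5+2\sqrt3+\sqrt6}{\sqrt5}=3.6446\ldots
$$

**Theorem 3.** *Take random couplings with $\eta\to0$, and let $T=\tau^N$. For every fixed $\tau>\sqrt{13}=3.6055\ldots$,*
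$$
V_{\rm fix}(T)^{1/N}\longrightarrow5\max\{1,(\tau_*/\tau)^2\}
$$
*in probability. For every fixed $\tau>1$, the right-hand side minus $o(1)$ is a lower bound with high probability.*

Since $|\mathbf v_{q,x}|^2=1/3+O(\eta)$, Eqs. (3) and (5) give
$$
V=e^{o(N)}\sum_{S}\sum_{x\in\{-1,0,1\}^S}2^{-N}3^{|S|}\,(G_S^{-1})_{xx}.
\tag{11}
$$
For integer vectors $d_1,\dots,d_j$, let $W(d_1,\dots,d_j)$ be the total weight $2^{-N}3^{|S|}$ of the pairs $(S,x)$ for which $x,x+d_1,\dots,x+d_j$ all lie in $\{-1,0,1\}^S$.

This weight factorizes over qubits. Qubit $q$ contributes $5$, $3$ or $3/2$ when the set $\{0,d_{1q},\dots,d_{jq}\}$ has diameter $0$, $1$ or $2$, and zero otherwise. Counting the columns of each kind gives
$$
\sum_{d_1,\dots,d_j}\sqrt W=A_j^N,\qquad
A_j=\sqrt5+(2^{j+1}-2)\sqrt3+(3^{j+1}-2^{j+2}+1)\sqrt{3/2}.
\tag{12}
$$
Numerically, $A_0,\dots,A_5\approx2.236,\ 8.150,\ 27.33,\ 87.72,\ 274.7,\ 846.9$. The first ratio is $A_1/A_0=\tau_*$, and the other four are below $\sqrt{13}$.

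We need two facts about near-resonances, which are proved in Appendix B.

**Lemma 3.** *With high probability, some nonzero $d\in\{-2,\dots,2\}^N$ has $|d\cdot\lambda|\lesssim\sqrt{W(d)}/A_1^N$.*

**Lemma 4.** *Fix $\tau_1>\sqrt{13}$. With high probability, for every $x\in\{-1,0,1\}^N$, the cluster*
$$
\mathcal C_x=\{x'\in\{-1,0,1\}^N:\ |(x'-x)\cdot\lambda|\le\tau_1^{-N}\}
$$
*is affinely independent and has at most six points. Moreover, $|(x'-x)\cdot\lambda|\ge6^{-N}$ for all distinct $x,x'\in\{-1,0,1\}^N$.*

### A. Lower bound

The quantity $1/(G_S^{-1})_{xx}$ is the squared $L^2$ distance from $e^{itx\cdot\lambda}$ to the span of the other exponentials. If $x+d$ is another admissible index, this distance is at most $T|d\cdot\lambda|$, for any distribution of $t$. With $d$ from Lemma 3, Eq. (11) gives
$$
V_{\rm fix}\ge e^{-o(N)}\frac{W(d)}{(T\,d\cdot\lambda)^2}\ge e^{-o(N)}\,5^N(\tau_*/\tau)^{2N}.
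$$
Together with $V\ge5^N$, this proves the lower bound.

### B. Upper bound

Take $t$ uniform on $[0,T]$. Fix $\sqrt{13}<\tau_1<\tau$, and now put $B=(\tau/\tau_1)^N$. We construct dual functions by interpolating within each cluster, as is done for clustered nodes in super-resolution [15,16].

Let $b$ be a smooth function with compact support in $(0,1)$, whose transform $\tilde b(\omega)=\int b(t)e^{i\omega t}dt$ has $\tilde b(0)=1$. Fix $S$, and restrict all clusters to $\{-1,0,1\}^S$. With $\omega_{xx'}=T(x'-x)\cdot\lambda$, define $b_x$ by
$$
\tilde b_x(\omega)=\tilde b(\omega)\prod_{x'\in\mathcal C_x\setminus\{x\}}\left(1-\frac\omega{\omega_{xx'}}\right).
$$
This is a combination of $b$ and its first five derivatives. The function $h_x(t)=b_x(t/T)e^{-itx\cdot\lambda}$ therefore satisfies
$$
\mathbb E_t|h_x|^2\le C\prod_{x'\in\mathcal C_x\setminus\{x\}}\frac{B^2}{\omega_{xx'}^2},
\qquad Q_{xx'}\equiv\mathbb E_t\,h_x(t)e^{itx'\cdot\lambda}=\tilde b_x(\omega_{xx'}).
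$$

By construction, $Q_{xx}=1$ and $Q_{xx'}=0$ for the other members of the cluster. Outside the cluster, $|\omega_{xx'}|>B$ and $|\tilde b_x(\omega)|\le(1+6^N|\omega|)^5|\tilde b(\omega)|$. Since $\tilde b$ decays faster than any power and $B$ grows exponentially, these entries are at most $4^{-N}$ for large $N$.

Thus $\|Q-I\|_{\rm op}\le1/2$, and the functions $Q^{-1}h$ are exactly dual to the exponentials. As $(G_S^{-1})_{xx}$ is the least squared norm of a dual function, $\operatorname{Tr}G_S^{-1}\le4\sum_x\mathbb E_t|h_x|^2$.

We insert this in Eq. (11) and group terms by the differences $d_i=x'-x$ within a cluster. Subadditivity of the square root gives
$$
\sqrt V\le e^{o(N)}\sum_{j=0}^5\tau_1^{-jN}\sum_{d_1,\dots,d_j}\sqrt W\,
\prod_{i=1}^j\frac{\mathbf 1\!\left[6^{-N}\le|d_i\cdot\lambda|\le1\right]}{|d_i\cdot\lambda|},
\tag{13}
$$
where the inner sum runs over linearly independent tuples.

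For such a tuple, the $d_i\cdot\lambda$ have joint density $\lesssim1$, by Eq. (B1). Each product in Eq. (13) therefore has expectation $\lesssim1$. By Eq. (12) and Markov's inequality, with high probability
$$
V\le e^{o(N)}\max_{0\le j\le5}(A_j/\tau_1^{j})^{2N}=e^{o(N)}\,5^N\max\{1,\tau_*/\tau_1\}^{2N}.
$$
Letting $\tau_1$ approach $\tau$ proves Theorem 3. ∎

## VI. Discussion

For a fixed number of segments, we have found that random couplings achieve the best pulse-length exponent available to any couplings. Above this threshold, sharing the drive line costs asymptotically nothing in tomographic variance. For one rectangular pulse, relative amplitude variations of order $N^{-2}$ lower the base from $3.645$ to $1.732$.

At fixed amplitude, the smallest frequency combination does not set the threshold. That combination scales as $5^{-N+o(N)}$ (Appendix B), which suggests that the value $4.6$ fitted in Ref. [3] reflects small system sizes. The variance is instead controlled by less extreme resonances that affect many terms of the density matrix.

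Our upper bounds are asymptotic, and their constants deteriorate near the thresholds, so they do not predict a qubit count for a particular device. They also assume exact knowledge of the couplings and amplitudes. Two questions remain open. At fixed amplitude and $3<\tau\le\sqrt{13}$, we have only a lower bound on the variance. For purity at constant accuracy with $e^{O(N)}$ shots, Theorems 1 and 2 place the base between $(3/2)^{1/(2k)}$ and $3^{1/(2k)}$ without determining it.

## Appendix A: Relations between pulses

Both proofs use the identity
$$
\partial_y^m\left(t\sqrt{1+py}\right)=\kappa_m\,\alpha\, w^m,\qquad
\alpha=t\sqrt{1+py},\quad w=\frac p{1+py},
\tag{A1}
$$
where $\kappa_m=\frac12(\frac12-1)\cdots(\frac12-m+1)\ne0$.

### 1. Proof of Lemma 1

The function $\Phi=\Phi_\delta$ is a real combination of $n$ square roots, and $0<w_i<1$ for $y\in[1,3]$. Each $w_i$ is a root of $\prod_{i'}(w-w_{i'})$, whose coefficients are bounded in terms of $n$. By Eq. (A1), $\Phi^{(n+1)}$ is therefore a combination of $\Phi',\dots,\Phi^{(n)}$ with bounded coefficients.

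The vector $Y=(\Phi',\dots,\Phi^{(n)})$ thus obeys $|Y'|\le C|Y|$. Grönwall's inequality gives $c\|\Phi\|\le|Y|\le C\|\Phi\|$ on $[1,3]$. We can then cut $[1,3]$ into $O(1)$ intervals, on each of which one fixed derivative has $|\Phi^{(m)}|\ge c\|\Phi\|$.

Van der Corput's lemma [17] states that if $m\ge2$ and $|\Phi^{(m)}|\ge\Lambda$ on an interval, then $|\int e^{i\Phi}|\le C_m\Lambda^{-1/m}$ on that interval. For $m=1$, integration by parts and $|\Phi''|\le C\|\Phi\|$ give the bound $C/\|\Phi\|$. We intersect the intervals with $[2-\eta,2+\eta]$, sum, and divide by $2\eta$. Since $\|\Phi\|>B\ge1$, the lemma follows. ∎

### 2. Proof of Lemma 2

(a) We evaluate Eq. (A1) at $y=2$. Up to the factors $\kappa_m$, the first $2k$ derivatives of $\theta_u$ are the moments $\sum_\ell\alpha_\ell w_\ell^m$, for $m=1,\dots,2k$.

The map from $(\alpha_\ell,w_\ell)_\ell$ to these moments is injective. Indeed, the weights are positive, the nodes are ordered, and a Vandermonde matrix on at most $2k$ distinct nonzero nodes has full column rank. Its Jacobian is a confluent Vandermonde determinant, of modulus
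$$
\prod_\ell\alpha_\ell w_\ell^2\prod_{\ell<\ell'}(w_\ell-w_{\ell'})^4\gtrsim T^k.
$$
Here we used $\alpha_\ell\ge T/(2k)$ and $|w_\ell-w_{\ell'}|\ge c/N^2$. The variables $(\alpha_\ell,w_\ell)_\ell$ have density $\lesssim T^{-k}$, so the moments have density $\lesssim T^{-2k}$. This gives the first claim.

For the second, fix $r$ independent vectors $\delta$ and $r$ indices on which they have a nonzero minor. There are $O(1)$ such choices. Condition on the other $j-r$ pulses. If all $r$ vectors are relations, inverting the minor places each of the $r$ selected functions $\theta_{u_i}$ within $CB$ of a fixed function. These $r$ events are independent, and each has probability $\lesssim(B/T)^{2k}$.

(b) Put $h=2a+1$, $\xi=T^{-1/h^2}$ and $m_a=h+ah^2$. We may assume $j\ge m_a$, so that $n\ge h$. Fix $\delta$ and $m_a$ indices in its support. Consider the nodes $w$ of the first segments of these pulses, which are independent and have densities $\lesssim1$.

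Suppose no $h$ of the nodes are pairwise at least $\xi$ apart. A maximal separated subfamily then has fewer than $h$ members, and every other node lies within $\xi$ of one of them. This has probability $\lesssim\xi^{m_a-h}=T^{-a}$.

Otherwise, condition on all amplitudes and select $h$ separated nodes. Condition also on all segment lengths except the $h$ corresponding ones. The first $h$ derivatives of $\Phi_\delta$ are affine in the remaining lengths, with a determinant of modulus at least $c\,\xi^{h(h-1)/2}\ge cT^{-1/2}$. The probability that they are all at most $B$ in modulus is
$$
\lesssim(B/T)^hT^{1/2}\le T^{(1-h)/2}=T^{-a}.
$$
A union bound over $\delta$ completes the proof. ∎

## Appendix B: Near-resonances of random frequencies

Each $\lambda_q$ has a log-concave density bounded by $2/\eta$, and variance of order $\eta^2$. Linearly independent integer vectors $d_1,\dots,d_r$ have an $r\times r$ minor of modulus at least one. Conditioning on the frequencies outside that minor shows that
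$$
(d_1\cdot\lambda,\dots,d_r\cdot\lambda)\ \text{ has density at most }(2/\eta)^r.
\tag{B1}
$$

### 1. Proof of Lemma 3

We use the second-moment method, as in random number partitioning [18]. Define a distribution on $\{-2,\dots,2\}$ by
$$
(\pi_0,\ \pi_{\pm1},\ \pi_{\pm2})=\left(\sqrt5,\ \sqrt3,\ \sqrt{3/2}\right)/A_1.
$$
Let $\mathcal D$ be the set of vectors in which each $i\ne0$ occurs exactly $\lfloor\pi_iN\rfloor$ times. Under $\pi^{\otimes N}$, each $d\in\mathcal D$ has probability $\sqrt{W(d)}/A_1^N$, and $\mathcal D$ has probability $\gtrsim1$ by Stirling's formula. Hence $1/|\mathcal D|\lesssim\sqrt{W(d)}/A_1^N$.

For $d\in\mathcal D$, the sum $d\cdot\lambda$ has mean zero and a common variance $\Sigma^2$ of order $N\eta^2$. Let $X$ count the $d\in\mathcal D$ with $|d\cdot\lambda|\le N\Sigma/|\mathcal D|$. It suffices to show that $X>0$ with high probability.

Take any sequence of pairs in $\mathcal D$ with $|d\cdot d'|\le N^{2/3}$. By Lindeberg's theorem, $(d\cdot\lambda,d'\cdot\lambda)/\Sigma$ converges weakly to a standard Gaussian in the plane. Its density is log-concave, because log-concavity is preserved by linear maps. Log-concave densities that converge weakly to a continuous density converge uniformly [19, Proposition 2].

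Each event counted by $X$ therefore has probability $(1+o(1))p_0$, where $p_0=\sqrt{2/\pi}\,N/|\mathcal D|$. Pairs with $|d\cdot d'|\le N^{2/3}$ have joint probability $(1+o(1))p_0^2$, uniformly.

By Hoeffding's inequality under $\pi^{\otimes N}$, the remaining pairs form a fraction $\lesssim e^{-N^{1/3}/32}$ of $\mathcal D^2$. Those with $d'\ne\pm d$ have joint probability $O(Np_0^2)$, by Eq. (B1). Those with $d'=\pm d$ contribute $2\,\mathbb EX$ to the second moment. Since $\mathbb EX\to\infty$, we obtain $\mathbb EX^2=(1+o(1))(\mathbb EX)^2$, and Chebyshev's inequality proves the lemma. ∎

Taking $\pi$ uniform instead, and using Eq. (B1) for the converse, shows that the minimum of $|d\cdot\lambda|$ over nonzero $d\in\{-2,\dots,2\}^N$ is $5^{-N+o(N)}$ with high probability. The same argument applies to the uniform frequencies of Ref. [3].

### 2. Proof of Lemma 4

The bound $6^{-N}$ follows from Eq. (B1) and a union bound over $5^N$ differences. Similarly, the probability that some cluster contains seven affinely independent points is $\lesssim(3^7/\tau_1^6)^N$. This tends to zero because $3^7<13^3$.

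It remains to exclude minimal affinely dependent sets $z_0,\dots,z_{r+1}$, with $1\le r\le5$. Such a set satisfies an equation
$$
\sum_i\beta_iz_i=0,\qquad\sum_i\beta_i=0,\qquad\text{all }\beta_i\ne0.
\tag{B2}
$$
Up to scale, $\beta$ is determined by which single-qubit columns occur, so there are $O(1)$ possibilities. For fixed $\beta$, let $K$ be the number of solutions in $\{-1,0,1\}^{r+2}$, where solutions differing by a constant are identified. We claim that $K\le13^{r/2}$.

First consider $\beta z+\beta'z'$ for $z,z'\in\{-1,0,1\}$ and nonzero $\beta,\beta'$. The squared multiplicities of its values sum to $19$ if $|\beta|=|\beta'|$, to $13$ if the moduli have ratio two, and to $9$ otherwise. By Cauchy–Schwarz, a four-variable equation with nonzero coefficients and any right-hand side has at most $19$ solutions. If two coefficients differ in modulus, it has at most $\lfloor\sqrt{13\cdot19}\rfloor=15$.

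The three constant solutions of Eq. (B2) count only once in $K$. We now check each $r$.

- For $r=1$, a nonconstant solution takes three distinct values, and the solutions modulo constants lie on a line. Hence $K\le3$.
- For $r=2$, unequal moduli give $K\le15-2$. Equal moduli force $\beta\propto(1,1,-1,-1)$ up to order. The solutions are then parallelograms with integer sides $|e|+|e'|\le2$, so $K=13$.
- For $r=3$, five nonzero numbers of equal modulus cannot sum to zero. Hence $K\le3\cdot15-2<13^{3/2}$.
- For $r=4$ and $r=5$, we have $K\le19\cdot3^{r-2}-2$. This equals $169=13^2$ and $511<13^{5/2}$, respectively.

The independent differences $z_1-z_0,\dots,z_r-z_0$ can thus be chosen in at most $13^{rN/2}$ ways. By Eq. (B1), each choice fits inside a cluster with probability $\lesssim\tau_1^{-rN}$. Since $\tau_1>\sqrt{13}$, the union bound tends to zero. ∎

## References

[1] A. Elben, S. T. Flammia, H.-Y. Huang, R. Kueng, J. Preskill, B. Vermersch, and P. Zoller, Nat. Rev. Phys. **5**, 9 (2023).

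[2] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] Y. Yanay and C. Tahan, *Fourier-style quantum state tomography and purity measurement of a multi-qubit system from Bloch rotations*, arXiv:2101.05860.

[4] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, *Pauli measurements are near-optimal for single-qubit tomography*, arXiv:2507.22001.

[5] K. Van Kirk, J. Cotler, H.-Y. Huang, and M. D. Lukin, *Hardware-efficient learning of quantum many-body states*, arXiv:2212.06084.

[6] J. Wang, S. Zhang, J. Cai, Z. Liao, C. Arenz, and R. Betzholz, *Robustness of random-control quantum-state tomography*, arXiv:2302.07439.

[7] M. C. Tran, D. K. Mark, W. W. Ho, and S. Choi, Phys. Rev. X **13**, 011049 (2023).

[8] Z. Liu, Z. Hao, and H.-Y. Hu, *Predicting arbitrary state properties from single Hamiltonian quench dynamics*, arXiv:2311.00695.

[9] J.-S. Li and N. Khaneja, Phys. Rev. A **73**, 030302(R) (2006).

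[10] A. D. Leu, M. F. Gely, M. A. Weber, M. C. Smith, D. P. Nadlinger, and D. M. Lucas, *Fast, high-fidelity addressed single-qubit gates using efficient composite pulse sequences*, arXiv:2305.06725.

[11] R. Menta, F. Cioni, R. Aiudi, F. Caravelli, M. Polini, and V. Giovannetti, *Building globally controlled quantum processors with ZZ interactions*, arXiv:2509.09271.

[12] A. J. Scott, J. Phys. A **39**, 13507 (2006).

[13] L. Innocenti *et al.*, *Shadow tomography on general measurement frames*, arXiv:2301.13229.

[14] H. J. Landau, Acta Math. **117**, 37 (1967).

[15] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, SIAM J. Matrix Anal. Appl. **41**, 199 (2020).

[16] W. Li and W. Liao, Appl. Comput. Harmon. Anal. **51**, 118 (2021).

[17] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Ch. VIII.

[18] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, J. Appl. Probab. **23**, 626 (1986).

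[19] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).
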